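\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Rs}{\mathfrak{R}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\uG}{\underline{\Gamma}}

\begin{document}

\begin{center}
{\Large\bf Regret Polynomial in the Horizon for Time-Homogeneous MDPs with Recursive Optimized Certainty Equivalents, and Its $K^{2/3}$ Price}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The known worst-case regret bounds for episodic reinforcement learning with recursive optimized certainty equivalents (OCEs) are exponential in the horizon $H$. We show that this dependence is avoidable in time-homogeneous MDPs, and we determine the price. For every utility of polynomial growth, including those of conditional value-at-risk (CVaR) and mean-variance, an efficient algorithm has regret $\tO(H^{O(S)}(AK)^{2/3})$ with $S$ states, $A$ actions and $K$ episodes. The transition probabilities are arbitrary. We prove that both the degree and the exponent of $K$ are necessary. For iterated CVaR at level $\alpha$ and fixed $S\ge6$, the minimax regret is $\min\{K^{2/3},\alpha^{-H/2}K^{1/2}\}$ up to factors polynomial in $H$ and $\log K$, and the degree in $H$ is $S/3+O(1)$. For any finite utility, the best exponent of $K$ compatible with polynomial dependence on $H$ is $1/2$, $2/3$ or $1$, and we identify the utilities in each class.
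\end{abstract}

\section{Introduction}

Reinforcement learning (RL) in a Markov decision process (MDP) usually aims at the expected total reward. When rare bad outcomes matter, one can replace the expectation in the Bellman equation by a risk measure. This gives a time-consistent criterion \citep{rus,bg}. \citet{xgh} studied the resulting learning problem for optimized certainty equivalents (OCEs), a family indexed by a concave utility $u$ that contains CVaR, mean-variance and entropic risk. Their Theorem~1 bounds the expected regret of the algorithm OCE-VI, in any tabular MDP, by
\begin{equation}\label{eq:xgh}
\tO\Bigg(\sum_{h=1}^H|u(-H+h)|\,S\sqrt{\prod_{i=1}^{h-1}u'_-(-H+i)\,AK}\Bigg).
\end{equation}
The product makes this bound exponential in $H$, and they ask how far the dependence on $H$ can be improved.

For iterated CVaR, \citet{du} show that a factor exponential in $H$ cannot be removed in general. Their construction spends one state on each factor $1/\alpha$, and transitions that change with time can play the same role. It leaves open the basic long-horizon problem, in which one fixed system is controlled for many steps. Does risk aversion make learning exponentially hard in $H$ there too?

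In this paper we answer this question for every OCE with a finite utility. Throughout, ``polynomial in $H$'' refers to a fixed utility and fixed $S$ and $A$.
\begin{itemize}
\item \emph{The exponential dependence can be removed.} If $u$ grows polynomially, an efficient algorithm has regret polynomial in $H$, at rate $K^{2/3}$ (Theorem~\ref{thm:up}). We assume no mixing, no lower bound on visitation probabilities and no simulator.
\item \emph{The rate and the degree are optimal.} For CVaR and mean-variance, the minimax regret is of order $K^{2/3}$ for exponentially many episodes. Its degree in $H$ is $S/3+O(1)$ and $2S/3+O(1)$, respectively (Theorem~\ref{thm:low} and Corollary~\ref{cor:deg}). Any $\sqrt K$ bound has an exponential constant, even with seven states.
\item \emph{There are exactly three classes of OCEs.} The best exponent of $K$ compatible with polynomial dependence on $H$ is $1/2$ for the mean, $2/3$ for every other utility of polynomial growth, and $1$ otherwise (Theorem~\ref{thm:tri}).
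\end{itemize}

The upper bound rests on a new comparison inequality. Linearizing the OCE produces a distorted chain, and the usual analysis pays for the distortion at each of the $H$ steps. We show that it suffices to pay once per \emph{state}: whatever the distorted chain can reach, some policy reaches under the true dynamics with comparable probability.

That policy may be far from optimal, and this is the source of the rate $K^{2/3}$. In our hard instances the optimal policy waits and makes its important decision late. The true process almost never survives the wait, but the risk-averse criterion gives full weight to the event that it does. The learner can get data only by acting early, at a loss.

\subsection{Related Work}

Regret bounds for recursive risk criteria were obtained by \citet{fei20,fei21} for entropic risk, by \citet{du} for CVaR, by \citet{xgh} for OCEs and by \citet{ll} for Lipschitz risk measures. All are of order $\sqrt K$ with a worst-case constant exponential in $H$. For entropic risk, see also the sample complexity bounds of \citet{ev}. \citet{du} give a second bound in terms of the smallest positive probability of visiting a state at a given step. That probability can be exponentially small even with two states.

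A generative model removes the difficulty of reaching rare states \citep{deng,mt}. The same difficulty arises in online robust RL, where \citet{lu} and \citet{he} prove hardness results and obtain positive results under assumptions on the MDP. To our knowledge, Theorem~\ref{thm:up} is the first online bound for CVaR or mean-variance that is polynomial in $H$ over all time-homogeneous MDPs with a given number of states.

In risk-neutral RL, time-homogeneity is what makes horizon-free guarantees possible \citep{lwy,zjd,zhou}. Our comparison inequality is related to the comparison of reaching probabilities across horizons in \citet{lwy}. It is also related to the theorem of \citet{oc} that entrywise relative perturbations of a Markov chain are amplified by a power depending only on $S$. Our perturbations depend on time and may delete transitions, so that theorem does not apply.

Several tools are borrowed. The linearization is from \citet{xgh}, following \citet{du}. Exploring one target at a time is from \citet{jin}, and $1/N$ exploration bonuses are from \citet{men}. The escape to a good absorbing state in our lower bounds is from \citet{du}. That costly information leads to $K^{2/3}$ regret is familiar from partial monitoring \citep{cls}.

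\textbf{Paper Organization.} Section~\ref{sec:form} defines the problem and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:res} states and discusses the results, Section~\ref{sec:sketch} outlines the upper bound, and Section~\ref{sec:conc} concludes. Complete proofs are in the appendices.

\section{Problem Formulation}\label{sec:form}

\subsection{The Optimized Certainty Equivalent}

A \emph{utility} is a concave nondecreasing function $u:\mathbb R\to\mathbb R$ with $u(0)=0$ and $1\in\partial u(0)$. In particular $u(t)\le t$. For a distribution $\nu$ on a finite set and a real function $f$ on that set, the OCE \citep{bt} is
\[
\rho_\nu(f)=\sup_{\lambda\in\mathbb R}\{\lambda+E_\nu[u(f-\lambda)]\}.
\]
We call $u$ \emph{neutral} if it is the identity on $[0,\infty)$ or on $(-\infty,0]$. Then $\rho_\nu(f)=E_\nu f$, as one sees by taking $\lambda=\min f$ or $\lambda=\max f$. We say that $u$ has \emph{polynomial growth} if $|u(-x)|\le Cx^C$ for some $C$ and all $x\ge1$.

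\subsection{Episodic Time-Homogeneous MDPs with Recursive OCE}

An MDP has $S$ states, $A$ actions, a horizon $H$ and a fixed initial state $s_1$. Its rewards $r(s,a)\in[0,1]$ are known and its transition kernel $P(\cdot|s,a)$ is unknown. Neither depends on the step. A policy is a sequence of maps $\pi_1,\dots,\pi_H$ from states to actions. Its values are given by $V^\pi_{H+1}=0$ and
\[
V_h^\pi(s)=r(s,\pi_h(s))+\rho_{P(\cdot|s,\pi_h(s))}(V_{h+1}^\pi).
\]
Backward induction yields a policy attaining $V_h^*=\max_\pi V_h^\pi$.

In episode $k$, a possibly randomized algorithm chooses a policy $\pi^k$ and observes the trajectory $s_1,a_1,\dots,a_H,s_{H+1}$. As in \citet{xgh},
\[
Regret(\mathcal M,\mathbf{algo},K)=E\Big[\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi^k}(s_1)\big)\Big].
\]
The minimax regret $\Rs=\Rs_u(S,A,H,K)$ is the infimum over algorithms of the supremum over these MDPs. The notation $\tO$ hides logarithmic factors in $S,A,H,K$.

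\section{The OCE-ETC Algorithm}\label{sec:alg}

The algorithm explores and then commits. Let $N(s,a)$ count the visits to $(s,a)$, pooled over all steps of the completed episodes. Let $\hat P(\cdot|s,a)$ be the empirical next-state distribution, taken to be uniform if $N(s,a)=0$. Put
\[
\iota=\log(3S^2AH^2K^2),\qquad b(s,a)=\frac{4SH\iota}{\max\{1,N(s,a)\}}.
\]
For a target pair $(x,a_0)$, set $\bar W_{H+1}=0$, $W_h(x,a_0)=1$, and for all other pairs
\begin{equation}\label{eq:W}
W_h(s,a)=\min\Big\{1,\ \big(1+\tfrac1H\big)E_{\hat P(\cdot|s,a)}\bar W_{h+1}+b(s,a)\Big\},
\end{equation}
where $\bar W_h(s)=\max_aW_h(s,a)$. This is an optimistic estimate of the probability of reaching the target.

\begin{algorithm}[ht]
\caption{The OCE-ETC Algorithm (stopped after $K$ episodes)}
\begin{algorithmic}
\STATE {\bf Input:} an integer $n$, the rewards $r$ and the utility $u$.
\FOR{each target pair $(x,a_0)$}
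\FOR{$n$ episodes}
\STATE Compute $W$ by \eqref{eq:W}, play $\pi_h(s)\in\arg\max_aW_h(s,a)$, and update $N$ and $\hat P$.
\ENDFOR
\ENDFOR
\STATE Compute an optimal policy $\hat\pi$ for the recursive OCE under $\hat P$. Play it in all remaining episodes.
\end{algorithmic}
\end{algorithm}

\begin{remark}
An exploration episode takes $O(HS^2A)$ arithmetic operations. The final planning step evaluates $HSA$ OCEs, each a concave maximization in one variable.
\end{remark}

\section{Main Results}\label{sec:res}

Let $\ell=u'_+(H)\le1$ and $L=u'_-(-H)\ge1$ be the extreme marginal utilities on $[-H,H]$. With $L/0=\infty$, define
\[
\kappa=\min\Big\{\frac L\ell,\ 1+\frac{(L-1)H}{S}\Big\},\qquad
\Gamma=\begin{cases}2e^{5S}\kappa^{S-1},&H\ge4S,\\ L^{H-1},&H<4S.\end{cases}
\]
Our first result replaces the product of up to $H-1$ marginal utilities in \eqref{eq:xgh} by $\Gamma$.

\begin{theorem}\label{thm:up}
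Let $n=\lceil(u(-H)^2HS^2\Gamma K^2/A)^{1/3}\rceil$. For every utility and every time-homogeneous MDP,
\[
Regret(\mathcal M,\textup{\bf OCE-ETC},K)\le103\,\iota\,\big(u(-H)^2H^4S^5A^2\,\Gamma\big)^{1/3}K^{2/3}.
\]
\end{theorem}

The second result is a lower bound of the same form.

\begin{theorem}\label{thm:low}
For every non-neutral $u$ there is $c>0$ such that, for all $S\ge7$, $A\ge2$, $H\ge S/c$ and $K\ge1$,
\[
\Rs\ge\frac cH\min\Big\{K,\ \uG^{1/3}K^{2/3},\ e^{cH/(1+u(H))}\,\uG^{1/2}K^{1/2}\Big\},
\qquad
\uG=\Big(\frac{c\,|u(-H/(16S))|}{1+u(H)}\Big)^{S-6}.
\]
\end{theorem}

To state the third result, let $\xi(u)$ be the infimum of all $\xi$ with the following property: for every $S$ and $A$ there is $C$ such that $\Rs_u(S,A,H,K)\le CH^CK^\xi$ for all $H$ and $K$.

\begin{theorem}\label{thm:tri}
For every utility,
\[
\xi(u)=\begin{cases}1/2,&\text{if $u$ is neutral,}\\ 2/3,&\text{if $u$ is not neutral and has polynomial growth,}\\ 1,&\text{otherwise.}\end{cases}
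\]
\end{theorem}

For utilities with power tails, Theorems~\ref{thm:up} and \ref{thm:low} determine the degree in $H$ up to an additive constant that does not depend on $S$.

\begin{corollary}\label{cor:deg}
Let $u$ be non-neutral, with $|u(-x)|\asymp x^{\gamma_-}$ and $1+u(x)\asymp x^{\gamma_+}$ as $x\to\infty$, where $\gamma_+<1$. Put $d=\gamma_--\gamma_+$ and fix $S\ge7$, $A\ge2$. There is $c>0$ such that, for large $H$ and $H^{dS}\le K\le\exp(cH^{1-\gamma_+})$,
\[
\Omega\big(H^{d(S-6)/3-1}K^{2/3}\big)\le\Rs\le\tO\big(H^{(d(S-1)+2\gamma_-+4)/3}K^{2/3}\big).
\]
\end{corollary}

\begin{proof}
We have $\uG\asymp H^{d(S-6)}$. In the stated range, the middle term in Theorem~\ref{thm:low} is therefore the smallest, up to a constant. For the upper bound it suffices to show $\kappa=O(H^d)$. Concavity gives $L\le|u(-2H)|/H=O(H^{\gamma_--1})$, which settles the case $\gamma_+=0$. If $\gamma_+>0$, then for a large constant $M$ we also have $\ell\ge(u(MH)-u(H))/(MH)=\Omega(H^{\gamma_+-1})$.
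\end{proof}

\subsection{Examples and Comparisons to Related Work}

\subsubsection{Mean-Variance Model}
Here $u(t)=t-\omega t^2$ for $t\le1/(2\omega)$, and $u$ is constant afterwards. Thus $d=2$.
\begin{itemize}
\item Upper bound. For fixed $S$ and $A$, we obtain $\tO(H^{(2S+6)/3}K^{2/3})$. The bound of \citet{xgh} contains the factor $(1+2\omega H)^{(H-1)/2}$.
\item Lower bound. The regret is $\Omega(H^{(2S-15)/3}K^{2/3})$ for $H^{2S}\le K\le e^{cH}$.
\end{itemize}

\subsubsection{(Iterated) CVaR}
Here $u(t)=\min\{t,0\}/\alpha$ with $0<\alpha<1$, so $d=1$.
\begin{itemize}
\item Upper bound. We have $\Gamma\le(CH/S)^{S-1}$ for $H\ge4S$, where $C$ depends on $\alpha$. For fixed $S$ and $A$, the regret is $\tO(H^{(S+5)/3}K^{2/3})$.
\item Lower bound. Theorem~\ref{thm:low} holds with $\uG=(cH/S)^{S-6}$, up to the value of $c$. For fixed $S$, the regret is $\Omega(H^{(S-9)/3}K^{2/3})$ when $H^S\le K\le e^{cH}$.
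\end{itemize}
For CVaR we can also locate the transition to the $\sqrt K$ regime.

\begin{corollary}\label{cor:cvar}
Fix $\alpha\in(0,1)$, $S\ge6$ and $A\ge2$. For all $H\ge3$ and $K\ge1$, iterated CVaR satisfies
\[
\Omega\big(\min\{K^{2/3},\alpha^{-H/2}K^{1/2}\}\big)\le\Rs\le\tO\big(H^{(S+5)/3}\min\{K^{2/3},\alpha^{-H/2}K^{1/2}\}\big).
\]
\end{corollary}

Up to polynomial factors in $H$, the $\sqrt K$ bounds of \citet{du} and \citet{xgh} thus become optimal only after about $\alpha^{-3H}$ episodes.

\subsubsection{Mixtures of the Mean and CVaR}
For $\theta E+(1-\theta)\mathrm{CVaR}_\alpha$ with $\theta\in(0,1)$, the utility has slope $\theta$ on gains and slope $\theta+(1-\theta)/\alpha$ on losses. Hence $\kappa\le1+(1-\theta)/(\alpha\theta)$, and $\Gamma$ is bounded independently of $H$. The regret is $\tO(C^SH^2(AK)^{2/3})$ with $C=C(\alpha,\theta)$. Any positive weight on the mean therefore makes the degree in $H$ independent of $S$. It does not restore the exponent $1/2$, by Theorem~\ref{thm:tri}.

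\subsubsection{Entropic Risk}
The exponential utility has $\xi(u)=1$, so time-homogeneity does not remove the exponential dependence. For this utility the bounds of \citet{fei21} are better than Theorem~\ref{thm:up}.

\subsection{Discussions on Tightness of the Regret Bounds}

Theorem~\ref{thm:up} is exponential in $S$, and Theorem~\ref{thm:low} shows that it has to be. For CVaR and mean-variance, Corollary~\ref{cor:deg} leaves a gap of $H^{O(1)}$, with an exponent independent of $S$, and a factor that depends on $S$, $A$ and $u$ only. We have not optimized the dependence on $A$. We match the exponential constant in the $\sqrt K$ regime only for CVaR. The upper bound needs time-homogeneous transitions.

Deliberately suboptimal play cannot be avoided. In the six-state instances behind Corollary~\ref{cor:cvar}, the informative policies lose at least $1/2$ under both candidate models. An algorithm that never plays them has regret $\Omega(\min\{K,\alpha^{-H/2}K^{1/2}\})$; see Appendix~\ref{app:cvar}.

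\section{Proof Sketch of Theorem~\ref{thm:up}}\label{sec:sketch}

A \emph{distorted chain} starts at $s_1$, follows some policy, and moves according to kernels $B_h$ with $\ell P\le B_h\le LP$. For a state $x$, let $p(x)$ be the largest probability of the event $x\in\{s_1,\dots,s_H\}$ over all policies, under $P$. Let $q(x)$ be the supremum of the probability of this event over all distorted chains.

\noindent\textbf{Step 1: Linearization.} The error of the empirical model is at most $H|u(-H)|\sum_xq(x)e(x)$, where $e(x)$ is the largest $\ell_1$ estimation error of a transition out of $x$.

\noindent\textbf{Step 2: Exploration.} The first phase collects about $np(x)$ samples of each action at $x$. Thus $e(x)\lesssim(np(x))^{-1/2}$, up to polynomial factors.

\noindent\textbf{Step 3: Comparing $q$ with $p$.} We show that $q(x)\le\Gamma p(x)$. Let $y(s)$ be the optimal discounted probability of reaching $x$ from $s$. It is almost superharmonic under $P$, but one distorted step can multiply its expectation by $L$. By time-homogeneity, however, $y$ takes only $S$ values during the whole episode. We compose it with a concave function whose slope drops by the factor $\kappa$ at each of these values. The kinks absorb the distortion, and their total cost is $\kappa^{S-1}$.

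\noindent\textbf{Step 4: Bounding the regret.} Since $q\le\sqrt{\Gamma p}$, the committed policy loses about $\sqrt{\Gamma/n}$ per episode. We balance this against the cost of exploration.

\section{Conclusion and Future Work}\label{sec:conc}

In time-homogeneous MDPs with a utility of polynomial growth, the exponential cost of recursive risk aversion attaches to the number of states and not to the horizon. Avoiding the cost in the horizon requires paying for information, which changes the rate from $K^{1/2}$ to $K^{2/3}$. It remains to find the exact degree in $H$, and to decide whether strictly increasing utilities admit horizon-free guarantees when the total reward is at most one.

\appendix

\section{Preliminary Lemmas}

The first lemma collects facts from \citet{bt} and \citet{xgh}.

\begin{lemma}\label{lem:oce}
(a) The map $\rho_\nu$ is nondecreasing and concave, commutes with adding constants, and satisfies $\min f\le\rho_\nu(f)\le E_\nu f$. The supremum is attained at some $\lambda\in[\min f,\max f]$.

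(b) If $f$ takes values in $[0,H]$, there is a distribution $B$ with $\ell\nu\le B\le L\nu$ such that $\rho_\nu(f')\le\rho_\nu(f)+E_B[f'-f]$ for all $f'$.

(c) If $f$ takes values in $[0,H]$, then $|\rho_\nu(f)-\rho_{\nu'}(f)|\le|u(-H)|\,\|\nu-\nu'\|_1$.
\end{lemma}

\begin{proof}
The objective is jointly concave in $(f,\lambda)$. It is nondecreasing in $\lambda$ below $\min f$ and nonincreasing above $\max f$. Together with the monotonicity of $u$ and $u(t)\le t$, this gives (a).

At a maximizer $\lambda$, there are $\Lambda(s)\in\partial u(f(s)-\lambda)\subseteq[\ell,L]$ with $E_\nu\Lambda=1$. Put $B=\Lambda\nu$. Averaging $u(f'-\lambda')\le u(f-\lambda)+\Lambda(f'-f-\lambda'+\lambda)$ and maximizing over $\lambda'$ gives (b). Part (c) holds because $|u|\le|u(-H)|$ on $[-H,H]$.
\end{proof}

\begin{lemma}\label{lem:nn}
If $u$ is not neutral, there are $x_0\ge1$ and $\vartheta\in(0,1]$ such that
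\begin{align}
u(t)&\le t-\vartheta(|t|-x_0)&&\text{for }|t|\ge x_0,\label{eq:nn1}\\
\lambda+(1-\eta)u(-\lambda)&\le\eta x_0&&\text{for }\lambda\in\mathbb R,\ 0\le\eta\le\vartheta/2.\label{eq:nn2}
\end{align}
\end{lemma}

\begin{proof}
By concavity, we can choose $x_0$ and $\vartheta$ so that $u$ has slope at most $1-\vartheta$ on $[x_0,\infty)$ and at least $1+\vartheta$ on $(-\infty,-x_0]$. This gives \eqref{eq:nn1}. The left side of \eqref{eq:nn2} is at most $\eta\lambda$. It is nonincreasing for $\lambda\ge x_0$, since $(1-\eta)(1+\vartheta)\ge1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:up}}

\subsection{Preparations for the Proof of Theorem~\ref{thm:up}}

We use $p(x)$ and $q(x)$ as defined in Section~\ref{sec:sketch}.

\begin{lemma}[Comparison of reaching probabilities]\label{lem:reach}
For every state $x$, $q(x)\le\Gamma p(x)$.
\end{lemma}

\begin{proof}
The likelihood ratio of $H-1$ transitions is at most $L^{H-1}$. So we may assume $H\ge4S$, and also $x\ne s_1$. Let $\tau$ be the number of transitions before $x$ is first reached. Put $\beta=1-2S/H\ge1/2$ and $y(s)=\max_\pi E^\pi_s[\beta^\tau]$, where the maximum is over infinite-horizon policies under $P$. By discounted dynamic programming, a stationary deterministic policy attains the maximum, $y(x)=1$, and
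\begin{equation}\label{eq:y}
y(s)=\beta\max_aE_{P(\cdot|s,a)}y\qquad(s\ne x).
\end{equation}

\emph{Step 1: $y(s_1)\le2p(x)$.} Run the optimal stationary policy, and kill the chain independently with probability $1-\beta$ before each transition. Let $\mathcal E$ be the event that it reaches $x$ alive, so that $\Pr(\mathcal E)=y(s_1)$. For $s\ne x$, let $h(s)$ be the probability of reaching $s$ alive before $x$. The expected number of such visits to $s$ is at most $h(s)/(1-\beta)$, and $h(s)y(s)\le y(s_1)$. By the Markov property,
\[
E[\tau 1_{\mathcal E}]\le\sum_{s\ne x}\frac{h(s)y(s)}{1-\beta}\le\frac H2\,y(s_1).
\]
Markov's inequality gives $p(x)\ge\Pr(\mathcal E,\ \tau<H)\ge y(s_1)/2$.

\emph{Step 2: a concave transform.} Let $y_1<\dots<y_m=1$ be the positive values of $y$, so $m\le S$, and put $y_0=0$. Let $f$ be the piecewise linear function with $f(0)=0$ and slope $\kappa^{-i}$ on $[y_i,y_{i+1}]$. It is concave, $f(t)\le t$, and $f(1)\ge\kappa^{-(S-1)}$.

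Fix $s\ne x$, an action $a$, and a distribution $B$ with $\ell P\le B\le LP$, where $P=P(\cdot|s,a)$. Write $Y$ for the value of $y$ at the next state. We claim that
\begin{equation}\label{eq:drift}
E_Bf(Y)\le(1+5S/H)f(y(s)).
\end{equation}
If $y(s)=0$, then $Y=0$ almost surely by \eqref{eq:y}. Otherwise $y(s)=y_i$ with $1\le i<m$. By \eqref{eq:y}, $E_PY\le(1+\epsilon)y_i$, where $\epsilon=1/\beta-1\le4S/H$. With $\sigma=\kappa^{-i}$, concavity gives
\[
f(Y)-f(y_i)\le\sigma\big[(Y-y_i)_+-\kappa(y_i-Y)_+\big],\qquad\sigma y_i\le f(y_i)/\kappa .
\]
Note also that $\kappa\ge L$. If $\kappa=L/\ell$, then
\[
E_Bf(Y)-f(y_i)\le\sigma\big[LE_P(Y-y_i)_+-\kappa\ell E_P(y_i-Y)_+\big]=\sigma LE_P[Y-y_i]\le\epsilon f(y_i).
\]
If $\kappa=1+(L-1)H/S$, then
\[
E_Bf(Y)-f(y_i)\le\sigma(E_BY-y_i)\le\frac{L\epsilon+L-1}{\kappa}f(y_i)\le\Big(\epsilon+\frac SH\Big)f(y_i).
\]
This proves \eqref{eq:drift}.

\emph{Step 3.} Iterate \eqref{eq:drift} along any distorted chain stopped at $x$. This gives $q(x)f(1)\le e^{5S}f(y(s_1))\le2e^{5S}p(x)$.
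\end{proof}

\begin{lemma}[Exploration]\label{lem:expl}
Suppose $SAn\le K$. With probability at least $1-1/(HK)$, the final estimate satisfies, for all $(x,a_0)$ with $p(x)>0$,
\[
\|\hat P(\cdot|x,a_0)-P(\cdot|x,a_0)\|_1\le50\,\iota S\sqrt{\frac{HA}{np(x)}} .
\]
\end{lemma}

\begin{proof}
The successive transitions out of a pair can be read from an i.i.d.\ sequence. By Bernstein's inequality and a union bound over $(s,a,s')$ and $1\le N\le HK$, outside an event of probability $2S^2AHKe^{-\iota}$ we have
\begin{equation}\label{eq:bern}
|\hat P-P|(s'|s,a)\le\sqrt{\frac{2P(s'|s,a)\iota}N}+\frac\iota N\le\frac{P(s'|s,a)}{2H}+\frac{2H\iota}N,
\end{equation}
where $N=N(s,a)$. For every $f$ with values in $[0,1]$, it follows that
\[
E_Pf\le(1+\tfrac1H)E_{\hat P}f+b\le(1+\tfrac2H)E_Pf+2b .
\]
Consider the $n$ episodes with target $(x,a_0)$. The first inequality and backward induction give $\bar W_1(s_1)\ge p(x)$. The second gives
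\[
W_h(s,a)\le1\{(s,a)=(x,a_0)\}+\min\{1,2b(s,a)\}+(1+\tfrac2H)E_{P(\cdot|s,a)}\bar W_{h+1}.
\]
Both conclusions also cover unvisited pairs, for which $b\ge1$. Unrolling along the greedy policy in episode $k$ yields $p(x)\le e^2E[X_k|\text{past}]$, where
\[
X_k=\sum_{h=1}^H\big(1\{(s_h,a_h)=(x,a_0)\}+\min\{1,2b(s_h,a_h)\}\big)\in[0,2H].
\]
Since $e^{-t}\le1-t/2$ on $[0,1]$, the process $\exp\sum_k(E[X_k|\text{past}]-2X_k)/(4H)$ is a supermartingale. Hence $\sum_kE[X_k|\text{past}]\le2\sum_kX_k+4H\iota$, except with probability $e^{-\iota}$. Over all targets, the total failure probability is at most $3S^2AHKe^{-\iota}=1/(HK)$.

At the $j$th visit to a pair, the count used in $b$ is at least $j-H$. The truncated bonuses of that pair therefore sum to at most $2H+\sum_{2H<j\le HK}16SH\iota/j\le18SH\iota^2$. Consequently
\[
np(x)\le15N(x,a_0)+300HS^2A\iota^2 .
\]
If $np(x)\le600HS^2A\iota^2$, the claimed bound exceeds $2$ and is trivial. Otherwise $N(x,a_0)\ge np(x)/30$. Summing the first inequality in \eqref{eq:bern} over $s'$, and using the trivial bound $2$ when $N<S\iota$, gives $\|\hat P-P\|_1\le3\sqrt{S\iota/N}$. The claim follows.
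\end{proof}

\begin{lemma}[Simulation]\label{lem:sim}
Let $\hat V^\pi$ be the value of $\pi$ under $\hat P$, and let $e(x)=\max_a\|\hat P(\cdot|x,a)-P(\cdot|x,a)\|_1$. For every policy,
\[
|\hat V_1^\pi(s_1)-V_1^\pi(s_1)|\le H|u(-H)|\sum_xq(x)e(x).
\]
\end{lemma}

\begin{proof}
Fix $(h,s)$ and write $P=P(\cdot|s,\pi_h(s))$. Apply Lemma~\ref{lem:oce}(b) at whichever of $\hat V^\pi_{h+1}$ and $V^\pi_{h+1}$ has the smaller $\rho_P$. With Lemma~\ref{lem:oce}(c), this gives
\[
|\hat V_h^\pi-V_h^\pi|(s)\le|u(-H)|e(s)+E_{B_h}|\hat V^\pi_{h+1}-V^\pi_{h+1}|
\]
for some $B_h$ with $\ell P\le B_h\le LP$. Unroll the recursion. The resulting distorted chain visits $x$ at most $Hq(x)$ times in expectation.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:up}}

Let $R$ denote the quantity $(u(-H)^2H^4S^5A^2\Gamma)^{1/3}K^{2/3}$. Exploration costs at most $H\min\{K,SAn\}\le R+H\min\{K,SA\}\le2R$.

Suppose that the exploration phase ends. By Lemma~\ref{lem:reach} and $q\le1$, we have $q(x)\le\sqrt{\Gamma p(x)}$. On the event of Lemma~\ref{lem:expl}, Lemma~\ref{lem:sim} then gives, for all $\pi$,
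\[
|\hat V_1^\pi(s_1)-V_1^\pi(s_1)|\le50\,\iota\,|u(-H)|S^2\sqrt{H^3A\Gamma/n}\le50\,\iota R/K .
\]
So $\hat\pi$ loses at most $100\iota R/K$ per episode. The complementary event contributes at most $1\le R$ to the expected regret. \qed

\section{Proof of Theorem~\ref{thm:low} and Corollary~\ref{cor:cvar}}

\subsection{A Testing Lemma}\label{app:test}

All our hard instances contain the following six states.
\begin{itemize}
\item The states $\top$ and $\bot$ are absorbing, with rewards $1$ and $0$.
\item At the initial state $g$, action 1 (\emph{wait}) pays $1/2$. Every other action (\emph{enter}) pays $1$.
\item The state $z$ pays $1$ and leads to $z_1$ or $z_0$. These pay $r_0+1/16$ and $r_0$, and then lead to $\bot$.
\end{itemize}
Actions matter only at $g$ and $z$. Let $v=1-1/(32|u(-1/16)|)\in[1/2,1)$ and $0<\epsilon\le(1-v)/2$. In the instance $\mathcal M^+$, action 1 at $z$ leads to $z_1$ with probability $v+\epsilon$, and the other actions do so with probability $v$. In $\mathcal M^-$ the two probabilities are exchanged. The instances are otherwise identical. Let $G^\pm(\pi)=V_1^*(s_1)-V_1^\pi(s_1)$ in $\mathcal M^\pm$.

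Let $\psi(w)$ be the OCE of a payoff equal to $1/16$ with probability $w$ and $0$ otherwise. It is convex in $w$, being a supremum of affine functions, and $\psi(0)=0$. Taking $\lambda=1/16$ shows that $\psi(v)\ge1/32$. Therefore
\begin{equation}\label{eq:eps}
\epsilon':=\psi(v+\epsilon)-\psi(v)\ge\epsilon/32 .
\end{equation}
With at least two steps left, every action at $z$ loses $\epsilon'$ in one instance and nothing in the other.

\begin{lemma}\label{lem:test}
Let $\Delta,I_0>0$ and $I_1\ge0$. Suppose that for each $\epsilon$ there is a pair $\mathcal M^\pm$ as above in which every policy $\pi$ available to the algorithm satisfies:
\begin{enumerate}
\item[(T1)] $G^+(\pi)+G^-(\pi)\ge\Delta\epsilon$;
\item[(T2)] the probability that $\pi$ acts at $z$ is at most $I_0+I_1G^+(\pi)$.
\end{enumerate}
Then on one of these instances the regret is at least
\[
c\,\Delta\min\big\{K,\ (K/I_0)^{1/2},\ K^{2/3}(I_1\Delta)^{-1/3}\big\},
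\]
where $c>0$ depends only on $u$.
\end{lemma}

\begin{proof}
Take $\epsilon=c'\min\{1,(KI_0)^{-1/2},(KI_1\Delta)^{-1/3}\}$ for a small $c'$. Let $R^\pm$ be the two regrets. We may assume $R^+\le K\Delta\epsilon$.

An episode visits $z$ at most once. Each visit contributes at most $4\epsilon^2/(1-v)$ to the Kullback--Leibler divergence between the laws $\mathbb P^\pm$ of the interaction. By the chain rule and (T2),
\[
\mathrm{KL}(\mathbb P^+,\mathbb P^-)\le\frac{4\epsilon^2}{1-v}(KI_0+KI_1\Delta\epsilon)\le\frac12
\]
when $c'$ is small enough. By Pinsker's inequality, the measure $\min\{\mathbb P^+,\mathbb P^-\}$ has mass at least $1/2$. Integrating (T1) against it gives $R^++R^-\ge K\Delta\epsilon/2$.
\end{proof}

With $t$ steps left, we call $t$ minus a value its \emph{shortfall}. Shortfalls are nonnegative, and $\top$ has shortfall $0$. If the next-state shortfalls are $d(\cdot)$ and the reward is $r$, the current shortfall is $1-r-\rho(-d)$. This is convex, nondecreasing and $1$-Lipschitz in $d$ for the supremum norm.

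\subsection{Proof of Theorem~\ref{thm:low}}

\textbf{Step 1: Constructing the hard MDP instances.} Take $x_0$ and $\vartheta$ from Lemma~\ref{lem:nn}, and set
\[
m=S-6,\qquad x=\frac H{8S},\qquad\mu=\frac{\vartheta}{16(x_0+u(H))},\qquad\delta=\frac2{|u(-x/2)|}.
\]
Assume $H\ge128x_0S/\vartheta$. Then $x\ge16x_0/\vartheta$ and $\delta\le4/x\le\vartheta/(4x_0)$, so $\mu+\delta\le\vartheta/2$.

Add states $c_1,\dots,c_m$ with reward $1$, and write $c_{m+1}=z$. From $c_j$, the process moves to $\top$ with probability $\mu$, moves to $c_{j+1}$ with probability $\delta$, and otherwise stays. Waiting leads to $\top$ with probability $\mu$ and otherwise back to $g$. Entering leads to $c_1$. The reward $r_0$ is chosen in Step~4.

For a policy $\pi$, let $t(\pi)$ be the number of steps left when it first enters, with $t(\pi)=0$ if it never does.

\medskip\noindent
\textbf{Step 2: Entering is worth at most $H/8$.} Consider a payoff equal to $H$, $0$ or $-x$ with probabilities $\mu$, $1-\mu-\delta$ and $\delta$. We claim that its OCE is at most $-1$. By Lemma~\ref{lem:oce}(a), it suffices to bound
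\[
J(\lambda)=\lambda+\mu u(H-\lambda)+(1-\mu-\delta)u(-\lambda)+\delta u(-x-\lambda),\qquad\lambda\in[-x,H].
\]
The second term is at most $2\mu u(H)\le1/8$. For $\lambda\ge-x/2$, inequality \eqref{eq:nn2} gives
\[
J(\lambda)\le\tfrac18+(\mu+\delta)x_0+\delta u(-x/2)\le\tfrac18+\tfrac12-2 .
\]
For $\lambda\le-x/2$, the last term of $J$ is nonpositive, and \eqref{eq:nn1} gives
\[
J(\lambda)\le\tfrac18+\lambda+u(-\lambda)\le\tfrac18-\vartheta(x/2-x_0)\le\tfrac18-7 .
\]
This proves the claim.

The value at $z$ is at most $2$. By the claim and induction on the number of steps left, the value at $c_j$ is at most $2+(m+1-j)x$. Hence entering is worth at most $3+mx\le H/8$.

\medskip\noindent
\textbf{Step 3: The effect of waiting.} Let $\phi(d)$ be the OCE of a payoff equal to $d$ with probability $\mu$ and $0$ otherwise. It is concave and nondecreasing, with $0\le\phi(d)\le\mu d$. By \eqref{eq:nn2}, $\phi(H)\le\mu(u(H)+x_0)\le1/16$.

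One step of waiting maps the shortfall $d\le H$ at $g$ to
\[
T(d)=d+\tfrac12-\phi(d)\in\big[d+\tfrac7{16},\ d+\tfrac12\big].
\]
After $i$ steps of waiting, the shortfall is thus at least $7i/16$. By concavity, $\sum_{0\le i<H}\phi'_+(7i/16)\le\mu+\frac{16}7\phi(H)\le\frac12$. So for shortfalls $d'\ge d$ and any number $j$ of preceding steps,
\begin{equation}\label{eq:wait}
T^j(d')-T^j(d)\ge(d'-d)\prod_{i<j}\big(1-\phi'_+(7i/16)\big)\ge\tfrac12(d'-d).
\end{equation}

\medskip\noindent
\textbf{Step 4: Choosing $r_0$.} Let $\Psi_t(d)$ be the shortfall of entering with $t$ steps left, as a function of the shortfalls $d=(d_k)_{k\ge2}$ at $z$ with $k$ steps left. The shortfall at $z$ is zero for $k\le1$. The function $\Psi_t$ is convex, nondecreasing and $1$-Lipschitz, and $\Psi_t(0)=0$.

With the better action at $z$, the shortfalls are $d_k^*=k-1-\zeta$, where $\zeta=r_0+\psi(v+\epsilon)$. For every $\zeta\in[0,1]$, define $D_t(\zeta)=\Psi_t((k-1-\zeta)_{k\ge2})$. This is nonincreasing and $1$-Lipschitz in $\zeta$, and Step~2 gives $D_t(\zeta)\ge t-H/8$.

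The shortfalls at $z$ are $(k-2)_+$ when $\zeta=1$ and $(k-1)_+$ when $\zeta=0$. One recursion is therefore the other delayed by a step, so $D_{t+1}(1)=D_t(0)$. In particular, $D_t(\zeta)$ is nondecreasing in $t$.

Let $\zeta$ run from $1$ to $0$ for $t=1,\dots,H$ in turn. This traces a continuous path from $D_1(1)=0$ to $D_H(0)\ge7H/8$, which passes through $1/8$. Moving $\zeta$ by at most $1/16$, we find $t_0\in\{1,\dots,H\}$ and $\zeta\in[1/16,15/16]$ with
\begin{equation}\label{eq:tune}
1/16\le D_{t_0}(\zeta)\le3/16 .
\end{equation}
Fix this $\zeta$ by setting $r_0=\zeta-\psi(v+\epsilon)\in[0,15/16]$, and write $D_t=D_t(\zeta)$.

\medskip\noindent
\textbf{Step 5: Verifying (T1).} Suppose $t(\pi)<t_0$. With $t_0$ steps left, $\pi$ waits and has shortfall at least $7/16$. Entering at that time and using the better action at $z$ has shortfall at most $3/16$. By \eqref{eq:wait}, $G^\pm(\pi)\ge1/8$.

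Now suppose $t=t(\pi)\ge t_0$. Let $d^\pm$ be the shortfalls of $\pi$ at $z$ in $\mathcal M^\pm$. Then $(d_k^++d_k^-)/2=d_k^*+\epsilon'/2\ge(1+\epsilon'/(2H))d_k^*$. Convexity, monotonicity and $\Psi_t(0)=0$ give
\[
\Psi_t(d^+)+\Psi_t(d^-)\ge2\Psi_t\Big(\big(1+\tfrac{\epsilon'}{2H}\big)d^*\Big)\ge2D_t+\frac{\epsilon'D_t}H .
\]
Compare $\pi$ with the policy that enters at the same time and uses the better action at $z$. By \eqref{eq:eps}, \eqref{eq:wait} and \eqref{eq:tune}, we get $G^+(\pi)+G^-(\pi)\ge\epsilon/(1024H)$. So (T1) holds with $\Delta=1/(1024H)$.

\medskip\noindent
\textbf{Step 6: Verifying (T2).} A policy reaches $z$ with probability at most $(1-\mu)^{H-t(\pi)}(\delta/\mu)^m$. If $t(\pi)<H/2$, this is at most $I_0=e^{-\mu H/2}(\delta/\mu)^m$.

If $t(\pi)\ge H/2$, Steps 2 and 3 show that $\pi$ is worth at most $H/8+\frac9{16}\cdot\frac H2=13H/32$. Always waiting is worth at least $H/2$, so $G^+(\pi)\ge3H/32\ge1$. Thus (T2) holds with $I_1=(\delta/\mu)^m$.

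Finally,
\[
\frac\mu\delta=\frac{\vartheta\,|u(-H/(16S))|}{32(x_0+u(H))},\qquad\mu\ge\frac{\vartheta}{16x_0(1+u(H))},
\]
and the theorem follows from Lemma~\ref{lem:test}. \qed

\subsection{Proof of Corollary~\ref{cor:cvar}}\label{app:cvar}

The upper bound is the better of Theorem~\ref{thm:up} and \eqref{eq:xgh}.

For the lower bound, use the six states of Appendix~\ref{app:test} with $r_0=15/16$. Any further states are unreachable. Entering leads to $z$. Waiting leads back to $g$ with probability $\alpha$, and otherwise to $\top$. Since $\top$ has the largest value, the CVaR after waiting is exactly the value at $g$.

Entering with $t\ge3$ steps left is therefore worth $(H-t)/2+2+\zeta$, where $\zeta\in[15/16,1]$ depends on the action at $z$. Entering later, or never, is worth at most $H/2+1$. So $t=3$ is optimal. Entering earlier loses at least $1/2$, and entering later or never loses at least $7/16$. By \eqref{eq:eps}, (T1) holds with $\Delta=1/32$.

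Policies that do not enter early reach $z$ with probability at most $\alpha^{H-3}$. Hence (T2) holds with $I_0=\alpha^{H-3}$ and $I_1=2$, and Lemma~\ref{lem:test} applies. For an algorithm that never enters early, it applies with $I_1=0$. \qed

\section{Proof of Theorem~\ref{thm:tri}}

\textbf{Neutral utilities.} The OCE is the mean, so \eqref{eq:xgh} with $u(t)=t$ gives $\xi(u)\le1/2$. For the converse, start at $z$ with $H=2$ and $r_0=0$. Apply Lemma~\ref{lem:test} with $\Delta=1/32$, $I_0=1$ and $I_1=0$.

\medskip\noindent
\textbf{Non-neutral utilities without polynomial growth.} The trivial bound $HK$ gives $\xi(u)\le1$. In Theorem~\ref{thm:low} with $S=7$, we have $\uG\ge c|u(-H/112)|/(1+H)$, which is not bounded by any polynomial in $H$. Taking $K=\lfloor\uG\rfloor$ whenever $\uG\ge1$ gives $\Rs\ge cK/H$. Hence $\xi(u)=1$.

\medskip\noindent
\textbf{Non-neutral utilities with polynomial growth.} Since $L\le|u(-2H)|/H$, Theorem~\ref{thm:up} gives $\xi(u)\le2/3$. Theorem~\ref{thm:low} does not give the converse when $u(H)$ is of order $H$, so we use one more construction.

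\emph{Step 1: A coin that the agent distrusts.} Let $\varphi(y)$ be the OCE of a payoff equal to $y$ or $0$ with equal probabilities. Fix an integer $n_0>2x_0$. For every $\lambda\in[0,n_0]$, one of $\lambda$ and $n_0-\lambda$ exceeds $x_0$. So \eqref{eq:nn1} gives $\varphi(n_0)=\theta n_0/2$ for some $\theta\in[0,1)$. Since $\varphi$ is concave and $\varphi(0)=0$, the map $\Phi(y)=\varphi(n_0+y)$ is nonnegative, nondecreasing and $(\theta/2)$-Lipschitz on $[0,\infty)$.

\emph{Step 2: The instances.} Fix $k\ge2$. Use the six states of Appendix~\ref{app:test} with $r_0=15/16$, and let entering lead to $z$. Add two tracks, each with positions $1,\dots,kn_0$. The upper track pays $1$ per step and ends by moving to $\top$. The lower track pays $0$ and ends by moving to $g$. Each step advances the position by one.

Waiting at $g$ tosses a fair coin to choose between the first positions of the two tracks. At the upper positions $n_0,2n_0,\dots,(k-1)n_0$, a further fair coin decides whether the next position is on the upper or the lower track. Thus waiting starts a round of $kn_0+1$ steps, which ends at $\top$ with probability $2^{-k}$ and otherwise at $g$. There are $2kn_0+6$ states. Let $H=3+N(kn_0+1)$ for an integer $N\ge1$.

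\emph{Step 3: The effect of a round.} Let $d$ be the shortfall at $g$ at the end of a round. Dropping to the lower track at the $i$th coin gives shortfall $Z_i=(k-i+1)n_0+d$. Write $Z_i-Y_i$ for the risk-adjusted shortfall of the outcome of that coin, and put $Z_{k+1}=Y_{k+1}=d$. The upper outcome has shortfall $Z_{i+1}-Y_{i+1}$, so $Y_i=\varphi(n_0+Y_{i+1})=\Phi(Y_{i+1})$.

A round therefore maps $d$ to $T(d)=\frac12+kn_0+d-\Phi^k(d)$, where $\Phi^k$ is the $k$th iterate. With $\eta=(\theta/2)^k$,
\begin{equation}\label{eq:round}
T(d')-T(d)\ge(1-\eta)(d'-d)\qquad(d'\ge d\ge0).
\end{equation}

\emph{Step 4: Verifying (T1) and (T2).} There are three kinds of policy.
\begin{itemize}
\item The policy enters after $j<N$ rounds. Waiting one more round and then entering, with the better action at $z$, is better by at least $1/2$ at that time. By \eqref{eq:round}, $G^\pm(\pi)\ge(1-\eta)^j/2$. The policy reaches $z$ with probability $(1-2^{-k})^j\le2G^+(\pi)$.
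\item The policy enters after $N$ rounds, with three steps left. It reaches $z$ with probability $I_0:=(1-2^{-k})^N$. By \eqref{eq:eps} and \eqref{eq:round}, $G^+(\pi)+G^-(\pi)\ge(1-\eta)^N\epsilon/32$.
\item The policy still waits with three steps left. It never acts at $z$. Its last three steps are worth at most $5/2$, while entering is worth at least $2+15/16$. So $G^\pm(\pi)\ge\frac7{16}(1-\eta)^N$.
\end{itemize}
Thus Lemma~\ref{lem:test} applies with $I_1=2$ and $\Delta=(1-\eta)^N/32$.

\emph{Step 5: Choosing $K$.} Bernoulli's inequality gives $1-\eta\ge(1-2^{-k})^{\theta^k}$, so $\Delta\ge I_0^{\theta^k}/32$. For $K=\lceil I_0^{-3}\rceil$, Lemma~\ref{lem:test} yields
\[
\Rs\ge c\,\Delta I_0^{-2}\ge c'K^{(2-\theta^k)/3}.
\]
As $N\to\infty$, the number of states stays fixed while $K$ grows exponentially in $H$. Hence $\xi(u)\ge(2-\theta^k)/3$. Letting $k\to\infty$ completes the proof. \qed

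\end{document}
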